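\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{Faster than Projection:\\ Sharp Rates for the Implicit Prior Algorithm on Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery theory of Leong and Traonmilin treats a diffusion denoiser as an inexact projection onto a model set, so the best rate it can certify is that of the exact projection. We ask whether the denoiser can do better than the projection it approximates. We show that it can, for the uniform prior on a convex body, when the measurements identify the signal without a restricted isometry. On every smooth body, $n$ denoiser steps with a self-tuned noise schedule do the work of more than $n^{4/3}$ projection steps. If the measurement space touches the body to order $k$, the error improves from $n^{-1/(2k-2)}$ to $n^{-2/(3k-5)}$. Under positive curvature this is $n^{-2}$ in place of $n^{-1/2}$. When the mean curvature varies along the slowest direction, no schedule of small noise levels improves this exponent, and geometric schedules lose the entire gain. For group-sparse and low-rank models with a nondegenerate certificate and second-order contact, the rate improves from $n^{-1/2}$ to $n^{-1}$. For positive semidefinite matrices we treat every measurement operator that identifies the signal: either projection converges linearly, or the denoiser is polynomially faster.
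\end{abstract}

\section{Introduction}\label{sec:intro}

We study the recovery of a signal $\hat x\in\R^d$ from $m<d$ linear measurements
$$y=A\hat x,$$
given that $\hat x$ belongs to a model set $\Sigma$. The classical approach alternates between projecting onto $\Sigma$ and restoring consistency with $y$. The implicit prior algorithm of Kadkhodaie and Simoncelli \cite{KS} uses a denoiser in place of the projection and lowers its noise level along the way.

Leong and Traonmilin \cite{LT} turned this analogy into a recovery theory for the deterministic form of the algorithm. Under a restricted isometry condition, their error bound is a geometric term, inherited from projected gradient descent, plus the discrepancy between the denoiser and the projection. In such a bound the noise level is only a cost, and one should lower it geometrically.

One of their two main examples is the uniform prior on a compact convex set. There, restricted isometry requires $A$ to be injective on the affine hull of $\Sigma$, so it never holds for a full-dimensional body when $m<d$. Yet convex bodies do identify structured signals on their boundaries from few measurements. If the space of consistent signals is tangent to the body, projection slows to a polynomial rate. It is then natural to ask: \emph{can the denoiser converge faster than the projection it approximates, and by how much?}

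The two operators behave differently near the boundary. A projection moves a point only by its distance to $\Sigma$, which is tiny near a tangency. Near a smooth boundary, the denoiser at level $\sigma$ moves it by at least a multiple of $\sigma$, in the same direction up to an angle $O(\sigma^2)$. We determine the best trade-off between this longer step and its error in direction.

\paragraph{Contributions.} All results concern the exact denoiser of the uniform prior. We change nothing in the algorithm except its noise schedule.
\begin{itemize}
\item On every $C^3$ body and for every identifiable signal, one self-tuned schedule is polynomially faster than projection. At contact order $k$, which it does not need to know, its error is $O(n^{-2/(3k-5)})$ (Theorem~\ref{th:smooth}).
\item We prove a matching lower bound for all schedules of small noise levels, including adaptive and non-monotone ones. The obstruction is the gradient of the mean curvature. In the same setting, summable schedules are as slow as projection (Theorem~\ref{th:lower}).
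\item For group-sparse and low-rank models, we improve $n^{-1/2}$ to $n^{-1}$ under a nondegenerate certificate (Theorem~\ref{th:cone}). For positive semidefinite matrices, we obtain a polynomial gain whenever the signal is identifiable and projection is sublinear (Theorem~\ref{th:psd}).
\item We construct a body in $\R^3$ on which no schedule of small noise levels gains anything (Proposition~\ref{prop:nogain}). Convexity alone is therefore not enough.
\end{itemize}

\section{Background and Related Work}\label{sec:background}

\paragraph{Denoisers with decreasing noise levels.} The closest work is \cite{LT}, whose iteration and prior we use. Denoising is also analyzed as an approximate projection in \cite{Zhang}. Annealed denoisers have convergence guarantees for MAP estimation and for plug-and-play restoration \cite{Pesme,Lagier,Hurault}, and \cite{Lee} gives efficient sparse recovery with diffusion priors. We are not aware of an earlier result in which the denoiser of a convex set has a better convergence exponent than the projection onto that set.

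\paragraph{Alternating projections at tangential intersections.} Polynomial rates for alternating projections are well understood \cite{BLY,OSW}. For semidefinite problems they follow from Sturm's error bounds \cite{Sturm,DLW}. Solutions that are unique but not sharp are studied for low-complexity recovery in \cite{FNT}. Our baseline, Proposition~\ref{prop:base}, is a version of these known rates.

\paragraph{Overshooting and smoothing.} Overshooting a constraint by a vanishing amount is an old device for finite termination when a strictly feasible point exists \cite{DPI}. Behling, Bello-Cruz and Santos \cite{BBS} observed that separating two sets can speed up alternating projections. The denoiser produces a related overshoot, together with a bias that these methods do not have. The appearance of mean curvature when an indicator function is smoothed by a Gaussian is familiar from threshold dynamics \cite{MBO}.

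\subsection{Notation}
Norms are Euclidean (Frobenius for matrices), and $P_S^\perp$ is the metric projection onto $S$. A convex body is a compact convex set with nonempty interior. We write $Z$ for a standard Gaussian vector in the ambient space. Positive constants $c,C$ may change from line to line. They may depend on $\Sigma$, $A$, $\hat x$ and the parameters of the schedule, but not on $n$ or on the current noise level. We write $a\asymp b$ if $ca\le b\le Ca$.

\section{Problem Setup}\label{sec:setup}

Let $p$ be the uniform measure on a convex body $\Sigma\subset\R^d$, and let $\hat x\in\Sigma$. The noise-convolved density is proportional to $u_\sigma(x):=\PP(x+\sigma Z\in\Sigma)$, and the MMSE denoiser is
$$D_\sigma(x)=\frac{\int_\Sigma z\,e^{-\|x-z\|^2/2\sigma^2}dz}{\int_\Sigma e^{-\|x-z\|^2/2\sigma^2}dz}=x+\sigma^2\nabla\log u_\sigma(x).$$
We set $D_0:=P_\Sigma^\perp$. As in \cite{KS}, we take $AA^T=I$, which can always be arranged for noiseless data. Put $N:=\ker A\neq\{0\}$ and $L:=\hat x+N$. The deterministic implicit prior algorithm \cite{LT} is
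\begin{equation}\label{eq:iter}
x_{n+1}=D_{\sigma_n}(x_n)-A^T\big(AD_{\sigma_n}(x_n)-y\big)=P_L^\perp D_{\sigma_n}(x_n)=:T_{\sigma_n}(x_n).
\end{equation}
The choice $\sigma_n\equiv0$ gives projected gradient descent, which here is the method of alternating projections. We measure the error by
$$E_n:=\sup\{\|x_n-\hat x\|:\ x_0\in L,\ \|x_0-\hat x\|\le1\},$$
and write $E_n^\perp$ for this quantity when $\sigma_n\equiv0$.

Our upper bounds use one family of schedules. Fix $\sigma_0\in(0,1]$ and an exponent $\kappa>1$, and set
\begin{equation}\label{eq:rule}
\sigma_{n+1}=\begin{cases}\sigma_n/2&\text{if }\|x_{n+1}-x_n\|\le\sigma_n^\kappa,\\ \sigma_n&\text{otherwise.}\end{cases}
\end{equation}
Reading the noise level from the size of the update is an idea of \cite{KS}, where the two are proportional. Rule \eqref{eq:rule} keeps the noise level much larger than the update.

\section{Theoretical Framework}\label{sec:theory}

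At a fixed noise level, \eqref{eq:iter} is gradient descent on a convex function, so its steps become short at a known rate. The main task is to show that a short step can occur only near $\hat x$. Proofs are in the appendices.

\subsection{Preliminaries}\label{sec:prelim}

\begin{defn}[Contact order]
The signal $\hat x$ is \emph{identifiable} if $L\cap\Sigma=\{\hat x\}$. In that case we define
$$\theta(r):=\min\{\dist(x,\Sigma)/r:\ x\in L,\ \|x-\hat x\|=r\},\qquad r>0.$$
We say that $\hat x$ has \emph{contact order} $k\geq1$ if it is identifiable and $\theta(r)\asymp r^{k-1}$ as $r\to0$.
\end{defn}

The function $\theta$ is positive, continuous and, by convexity, nondecreasing. The quantity $\sqrt{1-\theta(r)^2}$ plays the role of a restricted isometry constant at distance $r$ from the signal. At a tangency it tends to $1$ as $r\to0$.

The next lemma collects standard consequences of log-concavity. Put $\Phi_\sigma:=-\sigma^2\log u_\sigma$ and $\Phi_0:=\frac12\dist(\cdot,\Sigma)^2$.

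\begin{lem}\label{lem:basic}
For $\sigma\ge0$, the function $\Phi_\sigma$ is convex with $1$-Lipschitz gradient, and $T_\sigma(x)=x-P_N^\perp\nabla\Phi_\sigma(x)$ on $L$. In particular, $T_\sigma$ is nonexpansive. Moreover, $\|D_\sigma(x)-P_\Sigma^\perp(x)\|\le\sqrt d\,\sigma$ for all $x$.
\end{lem}

\subsection{General results}\label{sec:general}

We begin with the rate that is to be beaten.

\begin{prop}[Baseline]\label{prop:base}
Let $\hat x$ be identifiable. For $x\in L$ with $\|x-\hat x\|=r>0$,
\begin{equation}\label{eq:onestep}
\|T_\sigma(x)-\hat x\|\le r\sqrt{1-\theta(r)^2}+\sqrt d\,\sigma .
\end{equation}
For $0<r\le1$, we have $E_n^\perp\ge r(1-\sqrt n\,\theta(r))$. Consequently, projection converges linearly at contact order $1$, and at contact order $k>1$,
$$E_n^\perp\asymp n^{-1/(2k-2)}.$$
\end{prop}

Inequality \eqref{eq:onestep} treats the noise as a perturbation, as in \cite{LT}, and cannot reveal a gain. We use a different principle. Call $x\in L$ \emph{$\sigma$-stationary} if $\|T_\sigma(x)-x\|\le\sigma^\kappa$.

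\begin{thm}[Bound on self-tuned iterates]\label{th:general}
Suppose that, for all small $\sigma$, every $\sigma$-stationary point lies within $r(\sigma)$ of $\hat x$, where $r$ is nondecreasing. Then there are $\bar\sigma,C>0$ such that, under \eqref{eq:rule} and for every start allowed in $E_n$, either $n\le C$, or $\sigma_n\le\bar\sigma$ and
\begin{equation}\label{eq:general}
\|x_n-\hat x\|\le3r(2\sigma_n),\qquad n\le C+\sum_{\sigma_n\le\sigma\le\bar\sigma}\Big(2+\frac{4r(2\sigma)}{\sigma^\kappa}\Big).
\end{equation}
The sum is over the levels $\sigma=2^{-j}\sigma_0$. In particular, if $r(\sigma)=M\sigma^b$ with $0<b<\kappa$, then
$$E_n=O\big(n^{-b/(\kappa-b)}\big).$$
\end{thm}

Adaptivity is not essential. If each level is held for the maximal number of steps allowed in the proof, the same rate holds for a predetermined schedule with $\sigma_n\asymp n^{-1/(\kappa-b)}$.

\subsection{Application to smooth convex bodies}\label{sec:smooth}

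In this section $\partial\Sigma$ is of class $C^3$. Let $\nu$ be its outer unit normal and $H$ the sum of its principal curvatures. An identifiable signal lies on $\partial\Sigma$, and $L$ is contained in the tangent hyperplane there. Hence $\theta(r)=O(r)$, and any contact order is at least $2$.

\begin{lem}[Length and direction of the denoising step]\label{lem:step}
Fix $R>0$. Let $x\notin\operatorname{int}\Sigma$, $\bar x=P_\Sigma^\perp(x)$ and $f=\dist(x,\Sigma)\le R$. For all small $\sigma>0$,
$$x-D_\sigma(x)=s\,\big(\nu(\bar x)+\sigma^2a\big),\qquad c\sigma\le s\le f+\sqrt d\,\sigma,\qquad a\perp\nu(\bar x),\quad\|a\|\le C.$$
The constants and the threshold on $\sigma$ depend only on $\Sigma$ and $R$. Moreover, $a-\frac12\nabla H(\bar x)\to0$ as $(f,\sigma)\to(0,0)$, uniformly in $\bar x$.
\end{lem}

\begin{thm}[Acceleration on smooth bodies]\label{th:smooth}
Use the schedule \eqref{eq:rule} with $\kappa=3$.
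\begin{enumerate}
\item[(a)] For every $\hat x\in\Sigma$ and $\varepsilon\in(0,1)$, one of the first $C\varepsilon^{-3/2}$ iterates is within $\varepsilon$ of $\Sigma$. Here $C$ depends only on $\Sigma$ and $\sigma_0$.
\item[(b)] If $\hat x$ is identifiable, then for every $K>0$ and all large $n$,
$$E_n\le6\,E^\perp_{\lfloor Kn^{4/3}\rfloor}.$$
\item[(c)] If $\hat x$ has contact order $k$, then $E_n=O(n^{-2/(3k-5)})$.
\end{enumerate}
\end{thm}

In terms of iteration counts, (c) takes the same form for every $k$. If projection needs $n_\perp\asymp\varepsilon^{-(2k-2)}$ steps to reach error $\varepsilon$, then the denoiser needs $O(\varepsilon\,n_\perp^{3/4})$. Under positive curvature, this is the fourth root of $n_\perp$. The next result shows that the exponent is sharp.

\begin{thm}[Optimality]\label{th:lower}
Let $e\in N$ be a unit vector with $\langle\nabla H(\hat x),e\rangle\ne0$. Assume one of the following:
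\begin{enumerate}
\item[(i)] $N=\R e$, and $\dist(\hat x+te,\Sigma)\asymp|t|^k$ as $t\to0$;
\item[(ii)] the second fundamental form at $\hat x$, restricted to $N$, is positive definite, and its least eigenvalue is simple with eigenvector $e$. In this case $k=2$.
\end{enumerate}
Then there are $\bar\sigma,c>0$ and $x_0\in L$ with $\|x_0-\hat x\|\le1$ such that, for every sequence $(\sigma_n)$ in $[0,\bar\sigma]$,
$$\|x_n-\hat x\|\ge c\,n^{-2/(3k-5)}\qquad(n\ge1).$$
If in addition $\sum_n\sigma_n<\infty$, then $\|x_n-\hat x\|\ge c'n^{-1/(2k-2)}$, where $c'>0$ also depends on this sum.
\end{thm}

Thus geometric schedules, which give linear convergence under restricted isometry, have the same exponent as projection here.

\paragraph{Proof sketch.} At distance $r$ from $\hat x$ in the slowest direction, the component of the normal along $L$ is of order $r^{k-1}$. Projection multiplies it by $f\asymp r^k$, and so advances by $r^{2k-1}$. The denoiser multiplies it by about $\sigma$, but also drifts by about $\sigma^3$ towards lower mean curvature. The best choice is $\sigma^2\asymp r^{k-1}$, which gives an advance of $r^{3(k-1)/2}$. At this balance the step has length about $\sigma^3$ for every $k$. This is why one rule adapts to all contact orders.

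\subsection{Application to group-sparse and low-rank models}\label{sec:lowrank}

The convex sets used for structured recovery are singular at the signals of interest. Many of them have the following standard property \cite{BS}.

\begin{defn}[Cone reducibility]
The body $\Sigma$ is \emph{cone reducible} at $\hat x$ if, near $\hat x$, it equals $\{z:\Xi(z)\in\cC\}$. Here $\cC$ is a pointed closed convex cone, and $\Xi$ is a $C^2$ map with $\Xi(\hat x)=0$ and surjective derivative at $\hat x$.
\end{defn}

For the group-sparse ball $\{\sum_j\|z_j\|\le1\}$ at a boundary point with active groups $J$, one can take $\Xi(z)=((z_j)_{j\notin J},\,1-\sum_{j\in J}\|z_j\|)$. The positive semidefinite cone and the nuclear-norm ball are also cone reducible \cite{BS,CDZ}. A \emph{nondegenerate certificate} is a vector in the range of $A^T$ that lies in the relative interior of the normal cone of $\Sigma$ at $\hat x$.

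\begin{thm}[Quadratic acceleration]\label{th:cone}
Suppose that $\Sigma$ is cone reducible at $\hat x$, that a nondegenerate certificate exists, and that $\hat x$ has contact order $2$. Then \eqref{eq:rule} with $\kappa=2$ gives $E_n=O(n^{-1})$, whereas $E_n^\perp\asymp n^{-1/2}$.
\end{thm}

For positive semidefinite matrices, identifiability alone yields a dichotomy. Identify $\R^d$ with the space of symmetric $q\times q$ matrices.

\begin{thm}[All identifying measurements]\label{th:psd}
Suppose that $\Sigma$ coincides with the positive semidefinite cone near $\hat x$. For example, $\Sigma=\{X\succeq0:\operatorname{tr}X\le1\}$ and $\operatorname{tr}\hat x<1$. For every $A$ that identifies $\hat x$, the signal has a contact order $k\geq1$. If $k=1$, projection converges linearly. If $k>1$, there are $\kappa>1$ and $\gamma>1/(2k-2)$ such that \eqref{eq:rule} gives
$$E_n=O(n^{-\gamma}),\qquad\text{whereas}\qquad E_n^\perp\asymp n^{-1/(2k-2)}.$$
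\end{thm}

\paragraph{Challenge.} At a singular point the denoiser averages normals that are far apart, so Lemma~\ref{lem:step} fails. Without a nondegenerate certificate, nearly feasible matrices can also have eigenvalues at several different scales.

\paragraph{Proof sketch.} We compare values of the Gaussian mass $u_\sigma$. We find a point of $L$ near $\hat x$ at which $u_\sigma$ is close to an explicit upper limit. We then show that, at distance $r$, it falls short of that limit by at least a multiple of $r^k/\sigma$. By log-concavity, every step taken beyond distance $r$ has length at least $c\sigma r^{k-1}$. This exceeds the slowest projection steps when $\sigma\gg r^k$.

\section{Examples}\label{sec:examples}

\paragraph{Sharp exponents.} For even $k\ge2$, consider the smooth convex body
$$\Sigma=\Big\{(t,w,z):\ t>-2,\ \ t^k+\frac{w^2}{2+t}+z^2\le z\Big\}.$$
Take $\hat x=0$ and measure $(w,z)$. Then $\dist((t,0,0),\Sigma)\sim t^k$ and $\partial_tH(0)=-1/2$, so Theorems~\ref{th:smooth} and~\ref{th:lower} both apply. For $k=2,4,6$, the optimal exponents are $2,\frac27,\frac2{13}$. Those of projection are $\frac12,\frac16,\frac1{10}$.

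\paragraph{Constant curvature.} For the unit ball, $D_\sigma(x)=\varphi(\|x\|)x$ with $0\le\varphi<1$ on $[1,\infty)$. Hence $T_\sigma(x)-\hat x=\varphi(\|x\|)(x-\hat x)$ for identifiable $\hat x$, and any fixed $\sigma>0$ gives linear convergence. The hypothesis on $\nabla H$ in Theorem~\ref{th:lower} cannot be removed.

\paragraph{Degenerate matrix measurements.} Following \cite{Sturm}, index rows and columns by $0,\dots,j$. Measure $X_{00}$, $X_{11}$, and $X_{i+1,i+1}-X_{0i}$ for $1\le i<j$. These measurements identify $\hat x=e_0e_0^T$ with contact order $2^j$. Theorem~\ref{th:cone} covers $j=1$, and Theorem~\ref{th:psd} covers every $j$.

\paragraph{A body without acceleration.} In the next example, moving away from $\hat x$ only trims the tip of a wedge. The loss of Gaussian mass is then quadratic in $r^2/\sigma$, and the advantage disappears.

\begin{prop}\label{prop:nogain}
Let $\Sigma=\{(t,w,z):0\le t\le\frac12,\ \max(|w|,t^2)\le z\le1\}$ and $\hat x=0$, and let $A$ measure $(w,z)$. Then $E_n^\perp\asymp n^{-1/2}$. There are $\bar\sigma,c>0$ and $x_0\in L$ with $\|x_0\|\le1$ such that $\|x_n\|\ge cn^{-1/2}$ for all $n\ge1$ and every sequence $(\sigma_n)$ in $[0,\bar\sigma]$.
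\end{prop}

\section{Discussion}

Without restricted isometry, the difference between a denoiser and its limiting projection can improve the convergence exponent. On smooth bodies we determined the best exponent and attained it with a rule that needs no knowledge of the geometry.

The results have several limits. They assume an exact denoiser and noiseless data, and their constants depend on the body and its dimension. Identifiable signals lie on the boundary, so they are not typical draws from $p$; among our acceleration results, only Theorem~\ref{th:smooth}(a) covers interior signals. The lower bounds concern iteration \eqref{eq:iter} with noise levels below a fixed threshold. They say nothing about methods with momentum or dual variables. We have not determined the optimal exponents in Theorems~\ref{th:cone} and~\ref{th:psd}. It also remains to find a geometric criterion that separates the bodies admitting a gain from those like Proposition~\ref{prop:nogain}.

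\begin{thebibliography}{99}\small
\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BBS} R. Behling, Y. Bello-Cruz, and L.-R. Santos. Infeasibility and error bound imply finite convergence of alternating projections. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BS} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{BLY} J. M. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. \emph{SIAM J. Optim.}, 24, 2014.
\bibitem{CDZ} Y. Cui, C. Ding, and X. Zhao. Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{DPI} A. R. De Pierro and A. N. Iusem. A finitely convergent ``row-action'' method for the convex feasibility problem. \emph{Appl. Math. Optim.}, 17, 1988.
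\bibitem{DLW} D. Drusvyatskiy, G. Li, and H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. \emph{Math. Program.}, 162, 2017.
\bibitem{FNT} J. Fadili, T. T. A. Nghia, and T. T. T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. \emph{Inf. Inference}, 12, 2023.
\bibitem{Hurault} S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.
\bibitem{KS} Z. Kadkhodaie and E. P. Simoncelli. Stochastic solutions for linear inverse problems using the prior implicit in a denoiser. \emph{NeurIPS}, 2021.
\bibitem{Lagier} A. Lagier, V. Tosel, A. Gagneux, M. Massias, and S. Martin. Principled MAP estimation for inverse problems: bridging the gap between convergence and performance. arXiv:2609.37529, 2026.
\bibitem{Lee} I. Lee, X. Xu, and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
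\bibitem{LT} O. Leong and Y. Traonmilin. A recovery theory for diffusion priors: deterministic analysis of the implicit prior algorithm. arXiv:2509.20511, 2025.
\bibitem{MBO} B. Merriman, J. K. Bence, and S. J. Osher. Motion of multiple junctions: a level set approach. \emph{J. Comput. Phys.}, 112, 1994.
\bibitem{OSW} H. Ochiai, Y. Sekiguchi, and H. Waki. Exact convergence rates of alternating projections for nontransversal intersections. \emph{Japan J. Ind. Appl. Math.}, 41, 2024.
\bibitem{Pesme} S. Pesme, G. Meanti, M. Arbel, and J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. Preprint, 2025.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{Sturm} J. F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem{Zhang} R. Zhang, J. Zhang, G. Zardini, S. Amin, and A. Ozdaglar. Denoising as projection: constrained optimization with gradient-guided diffusion. arXiv:2608.29507, 2026.
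\end{thebibliography}

\appendix

\section{Proofs for Sections \ref{sec:prelim} and \ref{sec:general}}

We use two standard facts about unit gradient steps $z_{j+1}=z_j-\nabla\Phi(z_j)$ on a convex function with $1$-Lipschitz gradient and minimizer $z^*$ \cite[Chapter 10]{Beck}:
\begin{equation}\label{eq:gd}
\Phi(z_{j+1})\le\Phi(z_j)-\tfrac12\|z_{j+1}-z_j\|^2,\qquad \Phi(z_j)-\Phi(z^*)\le\frac{\|z_0-z^*\|^2}{2j}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The case $\sigma=0$ is classical. Let $\sigma>0$, and let $z$ have density proportional to $e^{-\|x-z\|^2/2\sigma^2}$ on $\Sigma$. The function $u_\sigma$ is log-concave, being a convolution of log-concave functions \cite{Prekopa}. Hence
$$0\preceq\nabla^2\Phi_\sigma(x)=I-\sigma^{-2}\operatorname{Cov}(z)\preceq I.$$
Since $\nabla\Phi_\sigma(x)=x-D_\sigma(x)$, the claims about $T_\sigma$ follow. Note also that $T_\sigma$ is nondecreasing when $L$ is a line.

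Let $\bar x=P_\Sigma^\perp(x)$. By convexity, the field $(z-\bar x)e^{-\|x-z\|^2/2\sigma^2}$ has nonnegative flux through $\partial\Sigma$. The divergence theorem gives $\mathbb E\langle z-\bar x,z-x\rangle\le d\sigma^2$. Since $\langle z-\bar x,\bar x-x\rangle\ge0$ on $\Sigma$, we get $\mathbb E\|z-\bar x\|^2\le d\sigma^2$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
We have $\|P_\Sigma^\perp(x)-\hat x\|^2\le r^2-\dist(x,\Sigma)^2$. With Lemma~\ref{lem:basic}, this gives \eqref{eq:onestep}.

Next, start the projection method at a point attaining $\theta(r)$. By \eqref{eq:gd},
$$\sum_j\|x_{j+1}-x_j\|^2\le2\Phi_0(x_0)=r^2\theta(r)^2.$$
Cauchy--Schwarz gives $\|x_n-x_0\|\le\sqrt n\,r\theta(r)$, which proves the lower bound.

At contact order $k$, \eqref{eq:onestep} shows that the errors $r_n$ of projection satisfy $r_{n+1}^2\le r_n^2-cr_n^{2k}$. This gives linear convergence for $k=1$ and $r_n=O(n^{-1/(2k-2)})$ for $k>1$. For the matching lower bound, take $r=cn^{-1/(2k-2)}$ with $c$ small.
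\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Put $R=1+\operatorname{diam}\Sigma$. Since $D_\sigma$ takes values in $\Sigma$, all iterates and all $\sigma$-stationary points with $\sigma\le1$ lie within $R$ of $\hat x$. Since $u_\sigma$ vanishes at infinity, $\Phi_\sigma$ has a minimizer $x_\sigma$ on $L$. It is fixed by $T_\sigma$, hence $\sigma$-stationary.

Let $z_0$ be the first iterate at level $\sigma$, let $z_{i+1}=T_\sigma(z_i)$, and put $\rho=\|z_0-x_\sigma\|$. By \eqref{eq:gd},
$$\sum_{i=j}^{2j-1}\|z_{i+1}-z_i\|^2\le\rho^2/j,$$
so one of these $j$ steps has length at most $\rho/j$. Therefore
\begin{equation}\label{eq:stage}
\text{level $\sigma$ lasts at most } 2+2\rho\sigma^{-\kappa}\text{ steps}.
\end{equation}
As $\rho\le2R$, the levels above any fixed $\bar\sigma$ take a bounded number of steps in total.

Step lengths at a fixed level do not increase, because $T_\sigma$ is nonexpansive. So for $\sigma<\sigma_0$, the point $z_0$ is $2\sigma$-stationary. For small $\sigma$, both $z_0$ and $x_\sigma$ then lie within $r(2\sigma)$ of $\hat x$, and $\rho\le2r(2\sigma)$. Nonexpansiveness also gives
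$$\|z_i-\hat x\|\le\rho+\|x_\sigma-\hat x\|\le3r(2\sigma).$$
Summing \eqref{eq:stage} proves \eqref{eq:general}. If $r(\sigma)=M\sigma^b$ with $b<\kappa$, we obtain $n\le C\sigma_n^{b-\kappa}$ and $\|x_n-\hat x\|\le C\sigma_n^b$, which give the stated rate.
\end{proof}

\section{Proofs for Section \ref{sec:smooth}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\textbf{Step 1: A boundary integral.} Choose coordinates in which $\bar x=0$ and $\nu(\bar x)=-e_d$, so that $x=(0,-f)$. For $z\in\Sigma$ we have $\|x-z\|^2\ge f^2+\|z\|^2$. The divergence theorem gives $x-D_\sigma(x)=\sigma\,\mathcal I/\mathcal J$, where
$$\mathcal I=\sigma^{1-d}\int_{\partial\Sigma}\nu(z)\,e^{(f^2-\|x-z\|^2)/2\sigma^2}dS(z),\qquad
\mathcal J=\sigma^{-d}\int_\Sigma e^{(f^2-\|x-z\|^2)/2\sigma^2}dz\le(2\pi)^{d/2}.$$

There is $\rho>0$, independent of $\bar x$, such that $\partial\Sigma$ consists of the graph of a convex function $g\ge0$ over $\{\|w\|<\rho\}$ and a part at distance at least $\rho$ from $0$. Here $g(0)=0$ and $\nabla g(0)=0$. The derivatives of $g$ up to order three are bounded and uniformly continuous, uniformly in $\bar x$. On the graph, $\nu\,dS=(\nabla g,-1)\,dw$. Substituting $w=\sigma\xi$ gives
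$$\mathcal I=\int_{\|\xi\|<\rho/\sigma}\big(\nabla g(\sigma\xi),-1\big)\,e^{-\|\xi\|^2/2-\psi(\xi)}d\xi+O(e^{-c/\sigma^2}),\qquad
\psi(\xi)=\frac{2fg(\sigma\xi)+g(\sigma\xi)^2}{2\sigma^2}.$$
Let $Q=\nabla^2g(0)$ and $\psi_0(\xi)=\frac f2\langle Q\xi,\xi\rangle$. Both $\psi$ and $\psi_0$ are nonnegative, so
\begin{equation}\label{eq:psi}
|e^{-\psi}-e^{-\psi_0}|\le|\psi-\psi_0|\le C\big(f\sigma\|\xi\|^3+\sigma^2\|\xi\|^4\big).
\end{equation}

\textbf{Step 2: The normal component.} By \eqref{eq:psi}, $\mathcal I_\nu:=\langle\mathcal I,\nu(\bar x)\rangle\ge c$ for $f\le R$ and small $\sigma$. Also, $\mathcal I_\nu\to(2\pi)^{(d-1)/2}$ as $(f,\sigma)\to(0,0)$. Thus $s:=\sigma\mathcal I_\nu/\mathcal J\ge c\sigma$. Lemma~\ref{lem:basic} gives $s\le\|x-D_\sigma(x)\|\le f+\sqrt d\,\sigma$.

\textbf{Step 3: The tangential component.} Write $\nabla g(\sigma\xi)=\sigma Q\xi+\sigma^2h_\sigma(\xi)$. Then $\|h_\sigma(\xi)\|\le C\|\xi\|^2$, and $h_\sigma(\xi)\to\frac12\nabla^3g(0)[\xi,\xi]$ as $\sigma\to0$, uniformly in $\bar x$ and locally uniformly in $\xi$.

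The odd term $\sigma Q\xi$ integrates to zero against $e^{-\|\xi\|^2/2-\psi_0}$. By \eqref{eq:psi}, it contributes $O(f\sigma^2+\sigma^3)$ to $\mathcal I$. The tangential part of $\mathcal I$ is therefore $\sigma^2\mathcal I_\nu a$ with $\|a\|\le C$.

As $(f,\sigma)\to(0,0)$, the vector $a$ approaches, uniformly in $\bar x$, the Gaussian mean of $\frac12\nabla^3g(0)[\xi,\xi]$. This mean is $\frac12\nabla\Delta g(0)$. Finally,
$$H=\operatorname{div}\frac{\nabla g}{\sqrt{1+\|\nabla g\|^2}}=\Delta g+O(\|w\|^2),$$
so $\nabla\Delta g(0)=\nabla H(\bar x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $R=1+\operatorname{diam}\Sigma$, let $\sigma$ be small, and let $x\notin\Sigma$ be $\sigma$-stationary. Lemma~\ref{lem:step} gives
$$c\sigma\,\|P_N^\perp(\nu(\bar x)+\sigma^2a)\|\le\sigma^3,$$
so $\|P_N^\perp\nu(\bar x)\|\le C_1\sigma^2$, with $C_1$ depending only on $\Sigma$. Since $\hat x\in\Sigma$ and $x-\hat x\in N$,
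\begin{equation}\label{eq:key}
\dist(x,\Sigma)=\langle\nu(\bar x),x-\bar x\rangle\le\langle\nu(\bar x),x-\hat x\rangle\le C_1\sigma^2\|x-\hat x\|.
\end{equation}
The resulting bound on $\dist(x,\Sigma)$ is trivial when $x\in\Sigma$.

(a) By \eqref{eq:stage} with $\rho\le2R$, level $\sigma$ ends after $O(\sigma^{-3})$ steps in total. It ends at a $\sigma$-stationary point, which by \eqref{eq:key} is within $C_1R\sigma^2$ of $\Sigma$. Take a level with $\sigma^2\asymp\varepsilon$.

(b) By \eqref{eq:key}, Theorem~\ref{th:general} applies with
$$r(\sigma)=\max\{t\in(0,R]:\theta(t)\le C_1\sigma^2\}.$$
This tends to $0$ with $\sigma$, because $\theta$ is positive and nondecreasing. Hence \eqref{eq:general} gives $\sigma_n\to0$ and $n\sigma_n^3\to0$, uniformly in $x_0$. For large $n$, the radius $r=r(2\sigma_n)$ is at most $1$ and satisfies
$$\sqrt{Kn^{4/3}}\;\theta(r)\le4C_1\sqrt K\,(n\sigma_n^3)^{2/3}\le\tfrac12 .$$
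Proposition~\ref{prop:base} gives $E^\perp_{\lfloor Kn^{4/3}\rfloor}\ge r/2$, while $\|x_n-\hat x\|\le3r$.

(c) By \eqref{eq:key}, we may take $r(\sigma)=M\sigma^b$ with $b=2/(k-1)\le2$. Then $b/(3-b)=2/(3k-5)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Translate so that $\hat x=0$. Put $v=\frac12P_N^\perp\nabla H(0)$, and choose the sign of $e$ so that $\beta:=-\langle v,e\rangle>0$. We start at $x_0=t_0e$, choosing first $t_0$ and then $\bar\sigma$ small. Lemma~\ref{lem:step} also holds at $\sigma=0$, with $s=f$.

For $x\in L$, write $t=\langle x,e\rangle$, $x^+=T_\sigma(x)$ and $t^+=\langle x^+,e\rangle$. In each case we establish
\begin{equation}\label{eq:drift}
t^+\ge t-s\,(Ct^{k-1}-c\sigma^2),\qquad0\le s\le C(\sigma+t^k).
\end{equation}

\textbf{Step 1: Case (i).} The function $f(t)=\dist(te,\Sigma)$ is convex. For $0<t\le t_0$,
$$\langle\nu(\bar x),e\rangle=f'(t)\le f(2t)/t\le Ct^{k-1}.$$
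Also $\langle a,e\rangle\le-\beta/2$ for small $t_0$ and $\bar\sigma$. Lemma~\ref{lem:step} gives \eqref{eq:drift} on $(0,t_0]$.

\textbf{Step 2: Case (ii).} We may assume $\dim N\ge2$. Let $Q$ be the restricted second fundamental form, with eigenvalues $0<\lambda_1<\lambda_2\le\cdots$. For $x\in N$ we have $\bar x=x+O(\|x\|^2)$, and hence $P_N^\perp\nu(\bar x)=Qx+O(\|x\|^2)$. For $\|x\|\le t_0$, Lemma~\ref{lem:step} gives
$$x^+=x-s(Qx+\sigma^2v+\zeta),\qquad\|\zeta\|\le\eta(\|x\|+\sigma^2),\qquad s\le C(\sigma+\|x\|^2).$$
Here $\eta$ can be made arbitrarily small by decreasing $t_0$ and $\bar\sigma$. In particular,
$$\|x^+\|\le(1-s\lambda_1/2)\|x\|+2s\|v\|\sigma^2.$$
So the ball of radius $t_0$ is invariant once $4\|v\|\bar\sigma^2\le\lambda_1t_0$.

Let $M=2\|v\|/\beta$, and suppose that $\|x-te\|\le Mt$. Then
\begin{align*}
t^+&\ge(1-s\lambda_1)t+s(\beta\sigma^2-\|\zeta\|),\\
\|x^+-t^+e\|&\le(1-s\lambda_2)Mt+s(\|v\|\sigma^2+\|\zeta\|).
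\end{align*}
Since $\|\zeta\|\le\eta((M+1)t+\sigma^2)$, for small $\eta$ we obtain
$$Mt^+-\|x^+-t^+e\|\ge s\big[(\lambda_2-\lambda_1)Mt+\|v\|\sigma^2-(M+1)\|\zeta\|\big]\ge0 .$$
The trajectory therefore stays in the cone $\|x-te\|\le Mt$. There the lower bound on $t^+$ gives \eqref{eq:drift} with $k=2$.

\textbf{Step 3: Optimizing over the noise level.} The bracket in \eqref{eq:drift} is positive only if $\sigma\le Ct^{(k-1)/2}$. In that case $s\le Ct^{(k-1)/2}$. Alternatively, we may drop the term $c\sigma^2$ and use $k\ge2$. These two estimates give, for every $\sigma\in[0,\bar\sigma]$,
$$t^+\ge t-Ct^{3(k-1)/2},\qquad t^+\ge t\,(1-C\sigma-Ct^{2k-2}).$$
For small $t_0$ and $\bar\sigma$, both right-hand sides are positive and increasing in $t\in(0,t_0]$. By induction, $\langle x_n,e\rangle\ge\tau_n$, where $\tau_0=t_0$ and $(\tau_n)$ follows either recursion with equality. In case (i) the iterates may leave $(0,t_0]$, and the induction uses that $T_\sigma$ is nondecreasing.

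The first recursion gives $\tau_n\asymp n^{-2/(3k-5)}$. In the second, $w_n=\tau_n^{-(2k-2)}$ satisfies $w_{n+1}\le(1+C\sigma_n)w_n+C$. If $\sum\sigma_n<\infty$, this yields $w_n=O(n)$.
\end{proof}

\section{Proofs for Section \ref{sec:lowrank}}

Both proofs locate the stationary points with the following test.

\begin{lem}\label{lem:sphere}
Let $x^\circ\in L$ satisfy $\|x^\circ-\hat x\|<r$. Suppose that
$$u_\sigma(x^\circ)-u_\sigma(x)>2r\sigma^{\kappa-2}\qquad\text{for all }x\in L\text{ with }\|x-\hat x\|=r.$$
Then every $\sigma$-stationary point lies within $r$ of $\hat x$.
\end{lem}

\begin{proof}
If $x'\in L$ lies outside the ball, the segment from $x^\circ$ to $x'$ crosses the sphere at some $x$. By convexity of $\Phi_\sigma$, and since $u_\sigma\le1$,
$$\|T_\sigma(x')-x'\|\ge\frac{\Phi_\sigma(x)-\Phi_\sigma(x^\circ)}{\|x-x^\circ\|}\ge\frac{\sigma^2\,(u_\sigma(x^\circ)-u_\sigma(x))}{2r}>\sigma^\kappa.$$
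So $x'$ is not $\sigma$-stationary.
\end{proof}

\subsection{Cone-reducible bodies}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
Take $\hat x=0$ and write $\Xi(x)=\Lambda x+Q(x)+o(\|x\|^2)$, with $Q$ quadratic. Since $\Lambda$ is onto, the tangent cone of $\Sigma$ at $0$ is $\Lambda^{-1}\cC$. It contains $\Sigma$. Let $W=N\cap\ker\Lambda$, and let $N'$ be the orthogonal complement of $W$ in $N$.

The certificate has the form $\Lambda^T\eta$, with $\eta$ in the interior of the polar cone of $\cC$, and it is orthogonal to $N$. Hence $\Lambda v\notin\cC$ for $v\in N'\setminus\{0\}$. Define
$$G(z)=\PP(z+\Lambda Z\in\cC).$$
This function is positive, Lipschitz, analytic and log-concave. Since $G(\Lambda v)\to0$ as $v\to\infty$ in $N'$, it attains a maximum $G^*=G(\Lambda v^*)$ over $v\in N'$. Choose $M_0$ such that $G(\Lambda v)\le G^*/2$ whenever $v\in N'$ and $\|v\|\ge M_0$.

\textbf{Step 1: Approximating the Gaussian mass.} For small $\|x\|$ and $\sigma$, we claim that
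\begin{equation}\label{eq:approx}
u_\sigma(x)=G(\Xi(x)/\sigma)+O(\|x\|+\sigma).
\end{equation}
Outside an event of probability $O(e^{-c/\sigma^2})$, the point $x+\sigma Z$ lies in a fixed ball on which the reduction holds. There,
$$\|\Xi(x+\sigma Z)/\sigma-\Xi(x)/\sigma-\Lambda Z\|\le C(\|x\|+\sigma)(1+\|Z\|^2).$$
So the two events in \eqref{eq:approx} can differ only if $Z$ lies within $C(\|x\|+\sigma)(1+\|Z\|^2)$ of the boundary of the convex set $\Lambda^{-1}(\cC-\Xi(x)/\sigma)$. In a ball of radius $j$, the $\varepsilon$-neighborhood of the boundary of any convex set has volume at most $C\varepsilon j^{d-1}$. Summing over the shells $j-1\le\|Z\|<j$ proves \eqref{eq:approx}.

In particular, $x^\circ=\sigma v^*$ satisfies $u_\sigma(x^\circ)\ge G^*-C\sigma$.

\textbf{Step 2: Curvature lowers the mass.} For $w\in W$, the implicit function theorem gives a curve
$$z(t)=tw-t^2\Lambda^\dagger Q(w)+o(t^2)$$
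in $\Xi^{-1}(0)\subset\Sigma$, where $\Lambda^\dagger$ is the pseudoinverse. Since $\Lambda z(t)\in\cC$, we have $-Q(w)\in\cC$. Contact order $2$ forces $\|Q(w)\|\ge c\|w\|^2$.

For $h\in\cC\setminus\{0\}$, the function $t\mapsto G(z+th)$ is nondecreasing. It tends to $0$ as $t\to-\infty$, because $\cC$ is pointed. Its derivative never vanishes: otherwise log-concavity would make it constant on a half-line, and analyticity would make it constant everywhere. By compactness,
\begin{equation}\label{eq:linear}
G(\Lambda v-h)\le G(\Lambda v)-c\|h\|\qquad(\|v\|\le M_0,\ h\in\cC,\ \|h\|\le1).
\end{equation}

\textbf{Step 3: Conclusion.} Fix a large $M\ge2M_0$, and let $\sigma$ be small in terms of $M$. The constants below do not depend on $M$. Write a point $x\in L$ with $\|x\|=M\sigma$ as $x=w+\sigma v$, where $w\in W$ and $v\in N'$.

If $\|v\|\ge M_0$, then \eqref{eq:approx} gives $u_\sigma(x)\le3G^*/4$. Otherwise $\|w\|\ge M\sigma/2$, and
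$$\Xi(x)/\sigma=\Lambda v+Q(w)/\sigma+O(M\sigma).$$
By \eqref{eq:approx} and \eqref{eq:linear}, $u_\sigma(x)\le G^*-cM^2\sigma+CM\sigma$.

For large $M$, both cases give $u_\sigma(x^\circ)-u_\sigma(x)>2M\sigma$. Lemma~\ref{lem:sphere} applies with $\kappa=2$ and $r=M\sigma$. Theorem~\ref{th:general} then gives $E_n=O(n^{-1})$.
\end{proof}

\subsection{Positive semidefinite matrices}

We use the following fact \cite{BCR}: a positive semialgebraic function on $(0,\varepsilon)$ is asymptotic at $0$ to $ct^\alpha$, for some $c>0$ and rational $\alpha$.

\begin{proof}[Proof of Theorem~\ref{th:psd}]
The function $\theta$ is semialgebraic near $0$, so a contact order $k\geq1$ exists. By Proposition~\ref{prop:base}, we may assume $k>1$. By convexity, $\hat x$ is the only positive semidefinite matrix in $L$. Near $\hat x$, the mass $u_\sigma$ differs by $O(e^{-c/\sigma^2})$ from
$$U_\sigma(X):=\PP(X+\sigma Z\succeq0).$$

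\textbf{Step 1: A block decomposition.} This is the first step of facial reduction, as in \cite{Sturm}. Consider the convex cone
$$\mathcal S=\{S\succeq0:\ S\in N^\perp,\ \langle S,\hat x\rangle=0\}.$$
Separating $L$ from the positive definite matrices shows that $\mathcal S\ne\{0\}$. Choose $S\in\mathcal S$ of maximal rank. Its range contains the range of every member of $\mathcal S$.

Write matrices in blocks with respect to $\operatorname{range}S\oplus\ker S$. Then $\hat x$ is supported in block $22$. This block is not empty, since otherwise $\hat x=0$ and $k=1$ by homogeneity.

Let $W=\{Y\in N:Y_{11}=0\}$, and let $N'$ be its orthogonal complement in $N$. For nonzero $V\in N'$, we have $V_{11}\ne0$ and $\langle S,V\rangle=0$, so $V_{11}$ has a negative eigenvalue. Hence
$$G(V):=\PP(V_{11}+Z_{11}\succeq0)$$
tends to $0$ at infinity in $N'$ and attains a maximum $G^*=G(V^*)>0$ there. Choose $M_0$ such that $G(V)\le G^*/2$ for $V\in N'$ with $\|V\|\ge M_0$.

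\textbf{Step 2: A point of nearly maximal mass.} For $\xi>0$, put $\Delta_\xi=\operatorname{diag}(-\xi I,\xi^{-1}I)$. We claim that there are $Y\in W$ and $t\in\R$ with
\begin{equation}\label{eq:lift}
Y+t\hat x\succeq\Delta_\xi .
\end{equation}
If not, separation gives a nonzero $S'\succeq0$, orthogonal to $W$ and to $\hat x$, with $\langle S',\Delta_\xi\rangle\ge0$. This inequality forces $S'_{22}\ne0$. Since $S'\in W^\perp$, there is a matrix $B$ supported in block $11$ with $S'-B\in N^\perp$. For large $\lambda$ we have $\lambda S-B\succeq0$, so $S'-B+\lambda S\in\mathcal S$. Its block $22$ is nonzero, which contradicts the choice of $S$.

The least value of $\|Y\|+|t|$ in \eqref{eq:lift} is a semialgebraic function of $\xi$. So there is $\ell\ge1$ such that, for small $\xi$, we can arrange $\|Y\|+|t|+\|V^*\|\le\xi^{-\ell}$.

Suppose that $\sigma\xi^{-\ell}\le1$, and set $X^\circ=\hat x+\sigma(Y+V^*)\in L$. Then
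$$\hat x+\sigma Y\succeq\sigma(Y+t\hat x)\succeq\sigma\Delta_\xi.$$
With $F=V^*+Z$, it follows that $U_\sigma(X^\circ)\ge\PP(\Delta_\xi+F\succeq0)$. By a Schur complement, this event holds if
$$\|F_{22}\|\le\frac1{2\xi}\qquad\text{and}\qquad F_{11}\succeq\xi\,(1+2\|F_{12}\|^2)I .$$
The first condition fails with probability $O(\xi)$. The blocks $F_{11}$ and $F_{12}$ are independent, and shifting $F_{11}$ by $hI$ changes its law by $O(h)$ in total variation. So the second condition has probability at least $G^*-C\xi$. We have shown that
\begin{equation}\label{eq:good}
\|X^\circ-\hat x\|\le\sigma\xi^{-\ell},\qquad U_\sigma(X^\circ)\ge G^*-C\xi .
\end{equation}

\textbf{Step 3: Loss of mass away from the signal.} Let $X\in L$, and let $r=\|X-\hat x\|$ be small, with $r\ge2M_0\sigma$ and $r^k\le\sigma$. We claim that
\begin{equation}\label{eq:bad}
U_\sigma(X)\le G^*-c\,r^k/\sigma .
\end{equation}
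Write $X=X'+\sigma V$, with $X'\in\hat x+W$ and $V\in N'$. Since $X'_{11}=0$, we have $U_\sigma(X)\le G(V)$. This settles the case $\|V\|\ge M_0$.

Otherwise $\|X'-\hat x\|\ge r/2$. By the definition of contact order, there is a unit vector $e=(e_1,e_2)$ with $e^TX'e\le-\tau$, where $\tau=c_1r^k\le\sigma$. Put $h=X'_{12}e_2$. Let $\mathcal Y$ be the set of symmetric matrices $Y$ with the following properties:
\begin{itemize}
\item $Y_{11}$ has one eigenvalue in $[0,\tau/(4\sigma))$, and all its other eigenvalues lie in $[\frac12,1]$;
\item a unit eigenvector $a$ for the least eigenvalue satisfies $a^Th\le-\|h\|/2$;
\item $\|Y_{12}\|\le1$, $\|Y_{22}\|\le1$, and $4a^TY_{12}e_2+e_2^TY_{22}e_2\le0$.
\end{itemize}
For $Y\in\mathcal Y$, the vector $z=(2a,e_2)$ satisfies
$$z^TX'z\le-2\|h\|+e_2^TX'_{22}e_2\le e^TX'e\le-\tau,\qquad\sigma z^TYz<\tau .$$
Thus $Y_{11}\succeq0$, but $X'+\sigma Y\not\succeq0$. It follows that
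$$U_\sigma(X)\le G(V)-\PP(V+Z\in\mathcal Y).$$

In spectral coordinates, Lebesgue measure on the block $Y_{11}$ has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$, with Haar-distributed eigenvectors. So the first condition has volume at least $c\tau/\sigma$, and the second retains a fixed positive fraction of it. The last inequality retains at least half of the allowed pairs $(Y_{12},Y_{22})$, by symmetry. Since $\|V\|\le M_0$, the density of $V+Z$ is bounded below on $\mathcal Y$. Hence $\PP(V+Z\in\mathcal Y)\ge c\tau/\sigma$, which proves \eqref{eq:bad}.

\textbf{Step 4: Choice of exponents.} Set
$$b=\frac{\ell+1}{\ell k+1}\in\Big(\frac1k,1\Big),\qquad\kappa=1+b(k-1),\qquad\xi=\sigma^{bk-1},\qquad r=M\sigma^b.$$
Then $\sigma\xi^{-\ell}=\sigma^b$, $r^k/\sigma=M^k\xi$, and $2r\sigma^{\kappa-2}=2M\xi$. For fixed $M>1$ and small $\sigma$, Steps 2 and 3 both apply. On the sphere of radius $r$ in $L$ they give
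$$u_\sigma(X^\circ)-u_\sigma(X)\ge(cM^k-C)\,\xi,$$
with $c,C$ independent of $M$. Since $k>1$, this exceeds $2M\xi$ for large $M$.

Lemma~\ref{lem:sphere} and Theorem~\ref{th:general} now give $E_n=O(n^{-\gamma})$, where
$$\gamma=\frac b{\kappa-b}=\frac1{b^{-1}+k-2}.$$
Since $1<b^{-1}<k$, we have $\gamma>1/(2k-2)$.
\end{proof}

\section{Proofs for Section \ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:nogain}]
Identify $L$ with the $t$-axis. The distance to $\Sigma$ is $|t|$ for $t<0$, and it is of order $t^2$ for small $t>0$. So the contact order is $2$, and $E_n^\perp\asymp n^{-1/2}$.

Let $0<\sigma\le\frac14$, and let $\phi$ be the density of $\mathcal N(0,\sigma^2)$. On $L$,
$$u_\sigma(t)=\int_0^{1/2}\phi(t-v)F(v)\,dv,\qquad F(v)=\int_{v^2}^1\psi(z)\,dz,\qquad\psi(z)=\phi(z)\int_{-z}^z\phi .$$
We first check that $\sigma^2\psi(a)\le Ca\int_a^1\psi$ for $0\le a\le\frac14$. If $a\le\sigma$, then $\psi(a)\le a/\sigma^2$, while $\int_\sigma^{2\sigma}\psi$ is an absolute constant. If $a>\sigma$, then $\psi\ge e^{-3/2}\psi(a)$ on $[a,a+\sigma^2/a]$. Taking $a=v^2$ yields
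$$-\sigma^2F'(v)\le C_2v^3F(v).$$

Let $0<t\le\frac18$. Then $\phi(t-\frac12)F(\frac12)\le\frac12\phi(t)F(0)$, so integration by parts gives
$$\sigma^2u_\sigma'(t)\ge\frac{\sigma^2}2\phi(t)F(0)-C_2\int_0^{1/2}v^3\phi(t-v)F(v)\,dv .$$
The part $v\le4t$ of the integral is at most $64t^3u_\sigma(t)$. For $v>4t$ we have $\phi(t-v)\le\phi(t)e^{-v^2/4\sigma^2}$, so the remaining part is at most $8\sigma^4\phi(t)F(0)$. For $\sigma\le\bar\sigma$ small enough, the boundary term absorbs this part. Therefore
$$T_\sigma(t)=t+\sigma^2u_\sigma'(t)/u_\sigma(t)\ge t-64C_2t^3 .$$
By Lemma~\ref{lem:basic}, the inequality $T_\sigma(t)\ge t-64C_2t^3$ extends to $\sigma=0$.

Start from a small $t_0>0$. Since each $T_\sigma$ is nondecreasing, the iterates dominate the sequence $\tau_0=t_0$, $\tau_{n+1}=\tau_n-64C_2\tau_n^3$. This sequence is of order $n^{-1/2}$.
\end{proof}

\end{document}
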